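# Tight Size Bounds for Linear Formulations of Multi-Stage Selection under Bounded Variation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of selecting $K$ out of $n$ items in each of $T$ stages when every item may change only a bounded number of times. For fixed $n$, Buchheim and Hügging solve it by dynamic programming in time $O(T^{n+1})$. We show that, for every fixed $n\ge3$ and $1\le K\le n-1$, the smallest linear extended formulation has worst-case size $\Theta(T^{n+1})$. Their scheme is thus optimal up to a constant factor among linear formulations and among $(\min,+)$-recursions. For arbitrary algorithms, the Strong Exponential Time Hypothesis rules out time $O(T^{n-\varepsilon})$. For unbounded $n$, we prove exponential size bounds for three further variants, including one for which a totally unimodular formulation had been claimed.

## 1 Introduction

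When a selection has to be maintained over many stages and each item tolerates only a limited number of changes, the obvious algorithm passes through the stages and remembers how often each item has changed. With a fixed number $n$ of items and $T$ stages, this takes $O(T^{n+1})$ steps. In this way, Buchheim and Hügging [5, Theorem 3.5] show that Multi-Stage Selection under Bounded Variation is tractable for constant $n$. They also prove that it is strongly NP-hard in general, but this does not determine the exponent for any given $n$.

There are reasons to hope for a smaller exponent. A single item of bounded variation admits a linear formulation of size $O(T)$ [4], although the dynamic program has quadratic size. If changes are penalized instead of bounded, size $O(nT)$ suffices [5, Section 2]. In this paper, we show that no such saving is possible under hard bounds once there are three items.

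### 1.1 Related literature

The closest earlier work is [5], which contains no lower bounds for fixed $n$ and none on the size of formulations. The polytope of a single item is studied in [4]. Buchheim [3] transfers its extended formulation to function space and gives a conditional negative result for a different class of switching constraints.

Dynamic programs yield extended formulations of comparable size [12]. Exponential lower bounds are known for matchings [14], exact bipartite matchings [10], knapsack polytopes [13, 18], and, in terms of treewidth, for certain binary sets [7]. These results determine exponents at best up to a constant factor, which is too coarse for our question. Closer in precision, Kwan, Sauermann, and Zhao [11] construct polytopes of dimension $N^{o(1)}$ with at most $N$ vertices and extension complexity $N^{1-o(1)}$. We will need a bound that is linear in the number of vertices, for polytopes that occur inside the selection problem.

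Our proof uses the covering argument of Yannakakis [17], together with Bohr sets and a Parseval estimate, both standard in additive combinatorics [16]. Our running time bound starts from the Subset Sum bound of Abboud et al. [1]. Related bounds for integer programs with few constraints appear in [8, 9], and we follow [9] in splitting numbers into digits.

### 1.2 Problem formulation and contribution

We write $[k]:=\{1,\dots,k\}$ and $[k]_0:=\{0,\dots,k\}$ and, as in [5], call the items *switches*. A *selection sequence* is a tuple $x=(x^{(1)},\dots,x^{(T)})$ of vectors in $\{0,1\}^n$, each having exactly $K$ ones. *Step* $t$ leads from stage $t$ to stage $t+1$, and
$$\operatorname{Var}(x)_i:=\sum_{t=1}^{T-1}|x_i^{(t+1)}-x_i^{(t)}|\qquad\forall i\in[n].$$
Let the switches be partitioned into $d$ nonempty groups, with incidence matrix $G\in\{0,1\}^{d\times n}$. Given $S\in\mathbb Z^d$, the problem is to minimize a linear function over
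$$P(T,S):=\operatorname{conv}\{x:\ x\text{ is a selection sequence},\ G\operatorname{Var}(x)\le S\}.$$
The case $d=n$ is the *switch-wise variation* of [5]. The case $d=1$ is the *total variation*, whose complexity is left open there. A *time-wise* bound instead limits the number of changes in each step.

The *extension complexity* $\operatorname{xc}(P)$ is the least number of facets of a polytope that maps affinely onto $P$. It does not increase when passing to a face or an affine image.

Our main result, Theorem 3.4, states that
$$\max_S\ \operatorname{xc}(P(T,S))=\Theta(T^{d+1})$$
for every fixed $n\ge3$, every $K\in[n-1]$, and every partition into $d$ groups. It needs no complexity assumption. The main tool is a lower bound for solution sets of linear equations, proved in Section 2. Section 3.1 realizes these sets by switches and derives the consequences for algorithms. Section 3.2 treats unbounded $n$.

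## 2 A lower bound for systems of linear equations

For a matrix $A\in\mathbb Z^{d\times m}$ with columns $A_j$, we call $I\subseteq[m]$ *independent* if the columns $A_j$, $j\in I$, are linearly independent.

**Definition 2.1.** *The matrix $A$ is* intersecting *if, of any two disjoint subsets of $[m]$, at least one is independent.*

Equivalently, no two nonzero vectors in $\ker A$ have disjoint supports. The name is borrowed from coding theory [6].

Throughout this section, let $A$ be intersecting and let $X\subseteq\{a\in\mathbb Z^m:Aa=b\}$ be finite with $|X|\ge2$. We encode $a\in X$ by the binary vector $\chi(a)$ with $\chi(a)_{jk}=1$ if and only if $a_j=k$, and define
$$Q(X):=\operatorname{conv}\{\chi(a):a\in X\}.$$
Linear functions on $Q(X)$ thus correspond to sums of arbitrary functions of the individual coordinates $a_j$. We will show that listing all vertices is an optimal formulation of $Q(X)$, up to a factor depending only on $A$. We first recall the argument of [17].

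**Lemma 2.2.** *Let $r=\operatorname{xc}(Q(X))$. There are sets $Y_1,\dots,Y_r\subseteq X$ such that, for every valid inequality of $Q(X)$, the set of all $a\in X$ for which it is strict at $\chi(a)$ is a union of some of these sets.*

*Proof.* Take an extension with $r$ facets and choose a preimage of each $\chi(a)$. Let $Y_s$ consist of those $a$ whose preimage is not on facet $s$. The points of the extension at which a given valid inequality is tight form a face, and hence an intersection of facets. Taking complements proves the claim. □

Next, we construct valid inequalities. If $I$ is independent and $j\in I$, there is a rational vector $\lambda$ with $\lambda^\top A_j=1$ and $\lambda^\top A_i=0$ for $i\in I\setminus\{j\}$. On $\ker A$, coordinate $j$ is therefore a rational combination of the coordinates outside $I$. For $j\notin I$, this is trivially true as well.

Clearing denominators, we obtain positive integers $C$ and $D$, depending only on $A$, with the following property. For every independent $I$ and every $j\in[m]$, there are integers $\gamma_i$ such that
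$$Du_j=\sum_{i\notin I}\gamma_iu_i\quad\forall u\in\ker A,\qquad\sum_{i\notin I}|\gamma_i|\le C.\tag{1}$$

Let $\eta:=1/(6C)$, and let $\|y\|$ denote the distance from $y\in\mathbb R$ to the nearest integer. Given a matrix $\theta\in[0,1)^{m\times m}$, define
$$\|k\|_j:=\max_{l\in[m]}\|\theta_{jl}k\|\qquad\forall k\in\mathbb Z,\ j\in[m].$$
Each $\|\cdot\|_j$ is symmetric and subadditive. We call $k$ *admissible* if $\|k\|_j>\eta$ holds for at most one index $j$, and set
$$f_j(k):=\begin{cases}-m&\text{if $k$ is not admissible,}\\ 1&\text{if $k$ is admissible and }\|Dk\|_j>1/6,\\ 0&\text{otherwise.}\end{cases}$$

**Lemma 2.3.** *For every $\theta$ and every $v\in X$, we have*
$$\sum_{j=1}^m f_j(a_j-v_j)\le1\qquad\forall a\in X.\tag{2}$$
*This inequality is linear in $\chi(a)$ and strict for $a=v$.*

*Proof.* Linearity is clear, and strictness follows from $f_j(0)=0$. Let $u:=a-v\in\ker A$. If some $u_i$ is not admissible, the sum is negative.

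Otherwise, the sets $I_j:=\{i\in[m]:\|u_i\|_j>\eta\}$, $j\in[m]$, are pairwise disjoint. As $A$ is intersecting, at most one of them is not independent. Whenever $I_j$ is independent, (1) yields $\|Du_j\|_j\le C\eta=1/6$ and thus $f_j(u_j)=0$. Hence at most one term of the sum equals one. □

For $Y\subseteq X$, let $Z(Y,\theta)$ be the set of all $v\in Y$ whose inequality (2) is strict for every $a\in Y$. The key fact is that this set has bounded expected size, however large $Y$ is.

**Lemma 2.4.** *Let $N:=(6C)^{m^3}$, and let the entries of $\theta$ be independent and uniformly distributed. Then $\mathbb E\,|Z(Y,\theta)|\le(4N)^m$ for every $Y\subseteq X$.*

*Proof.* Write $Z:=Z(Y,\theta)$ and let $\pi_j$ be the projection to coordinate $j$. By the inequality of arithmetic and geometric means,
$$|Z|\le\prod_{j=1}^m|\pi_j(Z)|\le\frac1m\sum_{j=1}^m|\pi_j(Z)|^m.$$
It thus suffices to show $\mathbb E\,|\pi_j(Z)|^m\le(4N)^m$ for a fixed $j$. We condition on all rows of $\theta$ other than row $j$.

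Divide $[0,1)$ into $6C$ half-open intervals of length $\eta$. Put $a,a'\in Y$ into the same class if the fractional parts of $\theta_{hl}a_i$ and $\theta_{hl}a'_i$ lie in the same interval for all $h\ne j$ and all $i,l\in[m]$. There are at most $N$ classes, and they do not depend on row $j$.

Consider a class $B$, let $p:=|\pi_j(B)|$, and define
$$g(y):=\sum_{k\in\pi_j(B)}\exp\big(2\pi\sqrt{-1}\,Dky\big).$$
Suppose that $B$ contains some $v\in Z$, and let $a\in B$. Then $\|a_i-v_i\|_h\le\eta$ for all $i$ and all $h\neq j$. Hence every $a_i-v_i$ is admissible, and all terms in (2) belong to $\{0,1\}$. As (2) is strict, we obtain $f_j(a_j-v_j)=0$. Since $a\in B$ was arbitrary,
$$\|\theta_{jl}D(k-v_j)\|\le1/6\qquad\forall k\in\pi_j(B),\ l\in[m].$$
After a common rotation, all summands of $g(\theta_{jl})$ thus have real part at least $1/2$. Consequently,
$$|g(\theta_{jl})|\ge p/2\qquad\forall l\in[m].\tag{3}$$

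Condition (3) no longer involves $v$. By Parseval's identity, $\int_0^1|g(y)|^2\,dy=p$. By Markov's inequality, each of the $m$ independent events in (3) therefore has probability at most $4/p$. This shows
$$\Pr[B\cap Z\ne\emptyset]\le\big(4/|\pi_j(B)|\big)^m.$$
Finally, $|\pi_j(Z)|$ is at most the sum of $|\pi_j(B)|$ over the classes meeting $Z$. By convexity of the $m$-th power,
$$\mathbb E\,|\pi_j(Z)|^m\le N^{m-1}\sum_B|\pi_j(B)|^m\,\Pr[B\cap Z\neq\emptyset]\le(4N)^m.$$
This holds for every choice of the other rows, so it also holds without conditioning. □

**Theorem 2.5.** *For every intersecting matrix $A$, there is a constant $c_A>0$ such that*
$$\operatorname{xc}(Q(X))\ge c_A|X|$$
*for all $b$ and all finite sets $X\subseteq\{a\in\mathbb Z^m:Aa=b\}$ with $|X|\ge2$.*

*Proof.* Let $Y_1,\dots,Y_r$ be as in Lemma 2.2. For any $\theta$ and any $v\in X$, inequality (2) is strict at $v$. Hence it is strict on all of some $Y_s$ containing $v$, which means $v\in Z(Y_s,\theta)$. Thus $|X|\le\sum_s|Z(Y_s,\theta)|$ for every $\theta$. Taking expectations gives $|X|\le r(4N)^m$. □

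**Remark.** The assumption on $A$ is necessary. If $u,w\in\ker A$ are nonzero integer vectors with disjoint supports, let $X=\{su+s'w:s,s'\in[q]\}$ for $q\ge2$. Then $Q(X)$ is a product of two simplices, with $q^2$ vertices and only $2q$ facets.

## 3 Lower bounds for Multi-Stage Selection

We begin with the upper bound given by the scheme of [5]. Consider the acyclic network whose nodes record a stage, the current selection, and the variation used so far by each group. Its source-sink paths correspond to the feasible sequences, and its unit flow polytope maps linearly onto $P(T,S)$. For $S\ge0$, this yields
$$\operatorname{xc}(P(T,S))=O\Big(4^n\,T\prod_{l=1}^d(S_l+1)\Big),\tag{4}$$
where we may assume $S_l\le nT$.

For the lower bounds, we need to control when a switch may change. The problem has no constraints of this kind, but we can impose them on faces where the variation bounds are exhausted.

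A *pattern* consists of signs $\sigma_i^{(t)}\in\{-1,0,1\}$ for $i\in[n]$ and $t\in[T-1]$, together with prescribed binary values for some variables. A selection sequence is *compliant* if it takes the prescribed values and satisfies
$$x_i^{(t+1)}-x_i^{(t)}\in\{0,\sigma_i^{(t)}\}\qquad\forall i\in[n],\ t\in[T-1].$$
We will specify the signs by listing the permitted activations and deactivations. All other signs are zero.

**Lemma 3.1.** *For every pattern, the compliant sequences with $G\operatorname{Var}(x)=S$ are the vertices of a possibly empty face of $P(T,S)$. This face is defined by a valid inequality with coefficients in $\{-3,\dots,3\}$.*

*Proof.* Every feasible sequence satisfies
$$\sum_{i,t}\sigma_i^{(t)}\big(x_i^{(t+1)}-x_i^{(t)}\big)\le\sum_{i=1}^n\operatorname{Var}(x)_i\le\sum_{l=1}^dS_l.$$
The first inequality is tight exactly if all changes agree with the signs, and the second exactly if $G\operatorname{Var}(x)=S$. To the resulting linear inequality, add $x_i^{(t)}\le1$ for each prescribed one and $-x_i^{(t)}\le0$ for each prescribed zero. □

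### 3.1 A fixed number of switches

In this section, $n\ge3$, $K\in[n-1]$, and $G$ are fixed, and constants may depend on them. Complementing all variables preserves the variation and turns $K=n-1$ into $K=1$. We may therefore assume $K\le n-2$.

The construction runs two alternative selections in parallel. A *configuration* is a triple $(\alpha,\beta,R)$ of two distinct switches $\alpha,\beta$ and a set $R$ of $K-1$ further switches. It offers the *first track* $R\cup\{\alpha\}$ and the *second track* $R\cup\{\beta\}$. Switches on neither track are *free*. Since $K\le n-2$, there is at least one free switch.

Let $H$ be the undirected graph on the configurations in which an edge passes the role of one non-free switch $i$ to a free switch $i'$. The *weight* of this edge is the variation it causes on the first track minus the variation it causes on the second. In terms of unit vectors, the weight is $e_i+e_{i'}$ if $i=\alpha$, it is $-(e_i+e_{i'})$ if $i=\beta$, and it is zero if $i\in R$. We fix a base configuration $z_0=(1,2,R_0)$.

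**Lemma 3.2.** *For every $w\in\mathbb Z^n$, there is a closed walk in $H$ that starts at $z_0$, has total weight $4w$, and has length $O(1+\sum_i|w_i|)$.*

*Proof.* The roles of a free and a non-free switch can be exchanged along one edge. Those of two non-free switches can be exchanged along three edges, using a free switch. Hence $H$ is connected. Exchanging $\alpha$ and $\beta$ is an automorphism of $H$ that negates all weights, so the weights of all edges sum to zero.

Every vector $\pm(e_i+e_j)$ with $i\ne j$ is the weight of some edge. For distinct $i,j,k$, we have
$$2e_i=(e_i+e_j)+(e_i+e_k)-(e_j+e_k).$$
Since $n\geq3$, there is thus a multiset of $3\sum_i|w_i|$ edges with total weight $2w$. Add one copy of every edge of $H$, and then double all multiplicities. The resulting multigraph is connected, has even degrees, and has total weight $4w$. An Euler tour is the desired walk. □

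**Lemma 3.3.** *Let $A\in\mathbb Z^{d\times m}$, $b\in\mathbb Z^d$, and $q\ge1$, and let $X:=\{a\in[q]_0^m:Aa=b\}$. There are $S\in\mathbb Z^d$ and*
$$T_0=O\Big(q\Big(m+\sum_{l,j}|A_{lj}|\Big)\Big)$$
*such that, for all $T\ge T_0$, a face of $P(T,S)$ as in Lemma 3.1 maps linearly onto $Q(X)$. In particular, this face is nonempty if and only if $X$ is.*

*Proof.* For $j\in[m]$, choose $w^j\in\mathbb Z^n$ with $Gw^j=A_j$ by placing $A_{lj}$ on one switch of group $l$. Let $W_j$ be the closed walk of weight $4w^j$ from Lemma 3.2.

We assign a configuration $(\alpha,\beta,R)$ to each stage. We prescribe the value one on $R$ and zero on the free switches, so that a compliant sequence always selects one of the two tracks. There are three kinds of steps:

- A *walk step* follows an edge of $H$ that replaces $i$ by $i'$. It permits deactivating $i$ and activating $i'$. At least one of $\alpha,\beta$ keeps its role and may not change its value. Hence a sequence can continue on either track, but cannot change tracks.
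- A *junction* $J$ stays at $z_0$ and permits deactivating switch 1 and activating switch 2. A sequence may keep its track or pass from the first to the second.
- A *return* $\bar J$ stays at $z_0$ and permits the reverse change.

The pattern consists of $m$ consecutive blocks. Block $j$ is the sequence of steps
$$J\,W_j\,J\,W_j\cdots J\,W_j\,J\,\bar J,$$
with $q$ copies of $W_j$ and $q+1$ junctions. We prescribe the first track at both ends of the block and the second track just before $\bar J$. This defines $T_0$ stages. For $T>T_0$, we append steps that stay at $z_0$ and permit no change.

In block $j$, a compliant sequence changes tracks at exactly one junction. Let $a_j\in[q]_0$ be the number of copies of $W_j$ before that junction. This defines a bijection between the compliant sequences and $[q]_0^m$.

Let $p^j\in\mathbb Z^n$ be the variation of the second track along $W_j$. The first track then has variation $p^j+4w^j$, so the variation in block $j$ is
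$$q\,p^j+4a_jw^j+2(e_1+e_2).$$
It follows that $G\operatorname{Var}(x)=s+4Aa$ for a vector $s$ that does not depend on $a$. With $S:=s+4b$, the vertices of the face in Lemma 3.1 correspond exactly to the elements of $X$. If step $t$ is junction number $k+1$ of block $j$, then
$$\chi(a)_{jk}=x_2^{(t+1)}-x_2^{(t)},$$
which is the required linear map. □

We can now prove the main result.

**Theorem 3.4.** *For every fixed $n\ge3$, $K\in[n-1]$, and partition of the switches into $d$ groups,*
$$\max_S\ \operatorname{xc}(P(T,S))=\Theta(T^{d+1}).$$
*In particular, the order is $T^{n+1}$ for switch-wise variation and $T^2$ for total variation.*

*Proof.* The upper bound follows from (4). For the lower bound, let $m:=2d+1$ and $A_j:=(1,j,\dots,j^{d-1})^\top$ for $j\in[m]$. Any $d$ columns form a nonsingular Vandermonde matrix. Of two disjoint subsets of $[m]$, one has at most $d$ elements, so $A$ is intersecting.

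On $[q]_0^m$, every entry of $Aa$ lies between $0$ and $m^dq$. Thus $Aa$ takes at most $m^{d^2}(q+1)^d$ values. For a most frequent value $b$, the set $X$ of Lemma 3.3 satisfies
$$|X|\ge m^{-d^2}(q+1)^{d+1}.$$
As $A$ is fixed, we have $T_0=O(q)$. For large $T$, we can therefore choose $q=\Omega(T)$ with $T_0\le T$. Lemma 3.3 and Theorem 2.5 give
$$\operatorname{xc}(P(T,S))\ge\operatorname{xc}(Q(X))\ge c_A|X|=\Omega(T^{d+1}).\qquad\square$$

**Remark.** Three switches are necessary. For $n=2$ and $K=1$, the second switch is the complement of the first, so we are left with a single switch and a single bound $S$; see [4]. If this switch starts at zero, write its state as $y_t-z_t\in[0,1]$. Here $y$ and $z$ are nondecreasing, with $y_1=z_1=0$, $y_T\le\lceil S/2\rceil$, and $z_T\le\lfloor S/2\rfloor$. This is a totally unimodular system of difference constraints. Combining both starting values by disjunctive programming [2] gives size $O(T)$. For switch-wise variation, the order thus jumps from $T$ to $T^4$ when a third switch is added.

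Theorem 3.4 also limits dynamic programs that do not proceed stage by stage. A *$(\min,+)$-circuit* computes a value from the cost coefficients and the constant zero by binary minima and additions. The recursion in [5] is of this form.

**Corollary 3.5.** *In the setting of Theorem 3.4 and for suitable $S$, every $(\min,+)$-circuit that computes $\min\{c^\top x:x\in P(T,S)\}$ for all real $c$ has $\Omega(T^{d+1})$ minimum gates.*

*Proof.* We use the construction of [12]. Send one unit of flow into the output gate. Each addition passes its entire inflow to both arguments, and each minimum splits its inflow into two nonnegative parts. The amounts reaching the cost inputs form a vector $x$.

Going through the gates shows that $c^\top x$ is at least the value of the circuit, with equality if every minimum sends its flow to a smallest argument. The polytope of all such $x$ therefore has the same optimal values as $P(T,S)$ and coincides with it. This formulation has two inequalities per minimum gate, so Theorem 3.4 applies. □

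For arbitrary algorithms, we use the Strong Exponential Time Hypothesis (SETH). Abboud et al. [1] show that, under SETH, for every $\varepsilon>0$ there is a $\delta>0$ such that Subset Sum with $m$ numbers and target $\tau$ cannot be solved in time $O(\tau^{1-\varepsilon}2^{\delta m})$.

**Theorem 3.6.** *Fix $n\ge3$, $K\in[n-1]$, and $\varepsilon>0$. Under SETH, the problem with switch-wise variation cannot be solved in time $O(T^{n-\varepsilon})$, even if all costs belong to $\{-3,\dots,3\}$.*

*Proof.* We may assume $\varepsilon\le1$. Consider a Subset Sum instance with $m$ positive integers, none larger than the target $\tau$. Let $L:=\lfloor\tau^{1/n}\rfloor+1$, and let $A_j\in[L-1]_0^n$ contain the digits of the $j$-th number in base $L$. A vector $a\in\{0,1\}^m$ solves the instance if and only if $b:=Aa$ satisfies
$$\sum_{l=1}^nL^{l-1}b_l=\tau.$$
This equation determines each $b_l$ modulo $L$ from $b_1,\dots,b_{l-1}$. Since $0\le b_l<mL$, there are at most $m^n$ candidates for $b$, and we enumerate them.

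For each candidate, apply Lemma 3.3 with $d=n$ and $q=1$. This yields $T=O(mL)$ stages, and the construction takes near-linear time in $mL$. By Lemma 3.1, one optimization with costs in $\{-3,\dots,3\}$ decides whether the face is nonempty, that is, whether $Aa=b$ has a binary solution. An algorithm as in the statement would thus solve Subset Sum in time $m^{O(1)}\tau^{1-\varepsilon/n}$, contradicting [1]. □

### 3.2 An unbounded number of switches

For growing $n$, we use two known results. Rothvoss [14] shows that the perfect matching polytope of the complete graph on an even number $n$ of nodes has extension complexity $2^{\Omega(n)}$. Jia, Svensson, and Yuan [10, Theorem 1.1] consider the bipartite graph with $r$ nodes per side and with one red and one blue edge between any two nodes on opposite sides. For a suitable $k=k(r)$, the convex hull of its perfect matchings with exactly $k$ red edges has extension complexity $2^{\Omega(r)}$.

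**Theorem 3.7.** *Let $n$ be even and $T=n+1$. The following polytopes have extension complexity $2^{\Theta(n)}$:*

*(a) the polytope $P(T,S)$ for switch-wise variation, with $K=n/2$ and $S_i=1$ for all $i$;*

*(b) the convex hull of all sequences in $(\{0,1\}^n)^T$ with at most one change per step and no selection constraint.*

*Proof.* The upper bounds follow from the network used for (4), without the counters in case (b). For the lower bounds, we map a face of each polytope onto the perfect matching polytope on the node set $[n]$.

(a) In step $t$, permit deactivating switch $t$ and activating any switch $i>t$. At a vertex of the face in Lemma 3.1, every switch changes exactly once. By the selection constraint, step $t$ either changes nothing or replaces $t$ by a single $i>t$. These pairs $\{t,i\}$ form a perfect matching. Conversely, every perfect matching arises by initially selecting the smaller end of each edge. The linear map is given by $x_i^{(t+1)}-x_i^{(t)}$ for $t<i$.

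(b) Consider the face where $x^{(1)}=x^{(T)}=0$ and where the valid inequalities
$$\big(x_t^{(t+1)}-x_t^{(t)}\big)+\sum_{i<t}\big(x_i^{(t)}-x_i^{(t+1)}\big)\le1\qquad\forall t\in[n]$$
are tight. At a vertex of this face, step $t$ makes exactly one change: it activates switch $t$ or deactivates some switch $i<t$. A switch $i$ can only be activated in step $i$, and it must then be deactivated in exactly one later step $t$. These pairs $\{i,t\}$ form a perfect matching, and every perfect matching arises in this way. The linear map is given by $x_i^{(t)}-x_i^{(t+1)}$ for $i<t$. □

Part (a) shows that the matching approach of [5, Theorem 3.11] cannot be replaced by a polynomial-size flow formulation, as is possible when all switches start at zero [5, Theorem 3.8].

**Remark.** In [5, Section 1.2], the tractability of time-wise variation without a selection constraint is attributed, without proof, to a totally unimodular extended formulation. By part (b), no such formulation has polynomial size. The problem is nevertheless tractable. With additional binary variables, it reads
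$$x_i^{(t+1)}-x_i^{(t)}=u^+_{it}-u^-_{it},\qquad\sum_i(u^+_{it}+u^-_{it})\le S_t.$$
Every variable occurs in at most two constraints, with coefficients $\pm1$. Such integer programs are solvable in polynomial time by the theory of bidirected graphs of Edmonds and Johnson; see [15, Chapter 36].

**Theorem 3.8.** *For total variation with $n=T=2r+1$ and $K=r$, we have $\max_S\operatorname{xc}(P(T,S))=2^{\Theta(n)}$. Moreover, finding a minimum-cost perfect matching with exactly $k$ red edges in a red-blue bipartite graph polynomially reduces to the problem with total variation.*

*Proof.* The upper bound follows from (4). For the lower bound, prescribe the selection $\{1,\dots,r\}$ in the first stage and $\{r+1,\dots,2r\}$ in the last. Prescribe the value zero for switch $n$ in all odd stages. For $i\in[r]$, permit the following changes:

- in step $2i-1$, deactivating $i$ and activating any of $r+1,\dots,n$;
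- in step $2i$, deactivating $n$ and activating any of $r+1,\dots,2r$.

In a compliant sequence, these two steps replace $i$ by some switch $r+j$ with $j\in[r]$. This happens either directly, with two changes, or via switch $n$, with four changes. We read the first case as the blue edge $(i,j)$ and the second as the red one.

As switch $r+j$ is never deactivated, the compliant sequences correspond bijectively to the perfect matchings. The incidence variables of the blue and the red edge $(i,j)$ are the increments of $x_{r+j}$ in steps $2i-1$ and $2i$, respectively. For $S=2r+2k$ with $k\in[r]_0$, the face in Lemma 3.1 thus maps linearly onto the convex hull of the perfect matchings with exactly $k$ red edges. The size bound follows from [10].

For the reduction, give absent edges a prohibitive cost and express the edge costs as a linear function $c'^\top x$. Let $c^\top x\ge\gamma$ be the integral inequality defining the face. For $M>\sum_{i,t}|c_i'^{(t)}|$, every feasible sequence minimizing $(c'+Mc)^\top x$ lies on the face and corresponds to an optimal matching. □

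Table 1 summarizes the size bounds.

| Variation | Setting | Worst-case extension complexity | Theorem |
|---|---|---|---|
| switch-wise | fixed $n\ge3$, $K\in[n-1]$ | $\Theta(T^{n+1})$ | 3.4 |
| total | fixed $n\ge3$, $K\in[n-1]$ | $\Theta(T^2)$ | 3.4 |
| switch-wise, $S_i=1$ | $n=2K$, $T=n+1$ | $2^{\Theta(n)}$ | 3.7 |
| time-wise, $S_t=1$ | no selection constraint, $n$ even, $T=n+1$ | $2^{\Theta(n)}$ | 3.7 |
| total | $n=T=2K+1$ | $2^{\Theta(n)}$ | 3.8 |

Table 1: Sizes of smallest linear extended formulations.

## 4 Conclusion and future research

For a fixed number $n\ge3$ of switches and a nontrivial selection constraint, each group with its own variation bound costs exactly one factor of $T$ in the worst-case size of a linear formulation. The dynamic program of [5] can therefore be improved by at most a constant factor within linear formulations or $(\min,+)$-recursions.

For arbitrary algorithms, a gap remains: under SETH, the optimal exponent for switch-wise variation lies between $n$ and $n+1$. Moreover, the constant in Theorem 3.4 deteriorates quickly with $n$, and our instances use variation bounds of order $T$. It would be interesting to find the correct size when the bounds $S_i$ are much smaller than $T$, and to decide whether Theorem 2.5 extends to semidefinite formulations.
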